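\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Timely Gossiping with Uncoded Pushes:\\ Two Logarithms per Slice Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that track a changing file by gossip in the random phone call model. The file may be sliced, and a call lasts in proportion to its slice size. Slicing is known to give $O(1)$ version age when pushes are combined with pull requests. We ask what slicing achieves on its own, when nodes only push uncoded bits, which are selected before the target is drawn and can be forwarded once the call ends. For a source that is updated in every time slot, we show that the optimal average version age with $j$ distinct slice sizes is $\frac32\Lambda+O(\ln\Lambda)$, where $\Lambda$ is the $2j$-fold iterated logarithm of $n$, truncated below at $2$. Thus, the optimal age is asymptotically $\frac32\ln\ln n$ with equal slices and $\frac32\ln\ln\ln\ln n$ with two sizes, and $\frac12\log^* n-O(1)$ sizes are necessary and sufficient for bounded age. The lower bound holds even under centralized control, and a decentralized protocol attains it.
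\end{abstract}

\section{Introduction}

Large sensor, vehicular and content distribution networks often have to keep many copies of a changing file up to date without a central coordinator. Gossip protocols do this by letting each node repeatedly call a randomly chosen node \cite{demers,pittel,karp}. The most basic gossip action is an uncoded push, in which the caller sends some of its data without knowing what the target has. It needs neither a return channel nor a decoder.

The works closest to ours are \cite{sanghavi,kaswan}. In \cite{sanghavi}, a static file is cut into $\ell$ equal pieces. The INTERLEAVE protocol proposed there alternates pushes with pulls, and delivers all pieces to all $n$ nodes in $O(\ell+\log n)$ rounds. Pushes alone are efficient if the pieces are coded, either at the source \cite{sanghavi} or inside the network \cite{deb}. For uncoded pushes, however, \cite[Thm.~4]{sanghavi} shows that $\Omega(\ell\log n)$ rounds are needed when $\ell$ is at most polynomial in $n$. In terms of completion time, slicing then gives no gain in order.

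For a changing file, a more suitable metric is the version age, i.e., the number of versions by which a node trails the source. Pushing whole files in a fully connected network gives an age of order $\log n$ \cite{yates}. Kaswan and Ulukus \cite{kaswan} reduce the age to $O(1)$ by running INTERLEAVE in cycles. They observe that a cycle need not serve all nodes, as long as it serves a typical node with constant probability. Later works obtain $O(1)$ age by handing the gossip rate of the entire network to the freshest nodes \cite{mitra}, compare push and pull for unsliced updates \cite{srivastava}, and study coded updates \cite{bayram}; see \cite{survey} for a survey.

The observation in \cite{kaswan} reopens the case of uncoded pushes, since the lower bound in \cite{sanghavi} is caused by the last few nodes. Can slicing alone, without pulls or coding, give $O(1)$ age? To our knowledge, no upper bound below order $\log n$ was known for this problem, and no lower bound that grows with $n$ for every choice of slicing.

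In this work, we show that the answer is governed by the number $j$ of \emph{distinct slice sizes} in use. Let $\ln^{(k)}n$ be the result of applying $u\mapsto\max\{2,\ln u\}$ to $n$ a total of $k$ times, and let $\log^*n$ be the least $k$ with $\ln^{(k)}n=2$. For a source that is updated in every slot, we prove that the optimal age of uncoded pushes to random targets is
\begin{align}
\Delta_j(n)=\tfrac32\Lambda+O(\ln\Lambda),\qquad \Lambda=\ln^{(2j)}n, \label{eq:main}
\end{align}
uniformly in $n$ and $j$. With equal slices, as in \cite{sanghavi,kaswan}, the optimal age is $(\frac32+o(1))\ln\ln n$. Hence, slicing does improve the age of uncoded pushes exponentially, but the pulls in \cite{kaswan} cannot simply be dropped. Each further size adds two more logarithms, and the age is bounded if and only if $j\geq\frac12\log^*n-O(1)$. We also extend \eqref{eq:main} to networks with up to $\Lambda$ files.

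\section{Gossiping with a Single File}\label{sec:single}

The network has $n$ nodes, one of which is the source. As in \cite{kaswan}, a time slot is the time needed to send the whole file. All nodes hold version $0$ at time $0$, and the source obtains version $v$ at time $v$, for $v=1,2,\ldots$. This is the fastest source allowed in \cite{kaswan}. Each version consists of $B$ bits of its own, and a node \emph{holds} a version when it has all of these bits. We assume that $B$ is divisible as the protocol requires; the lower bound holds for every $B$.

A protocol with $j$ slice sizes fixes numbers $\ell_1,\ldots,\ell_j\geq1$, not necessarily distinct. To make a call of \emph{size} $1/\ell_r$, a node selects at most $B/\ell_r$ of the bits it has, from any versions. A target is then drawn uniformly from the other $n-1$ nodes, independently of the past. The call lasts $1/\ell_r$ slots, and the target obtains the bits when it ends. A node makes one call at a time, and may receive any number. As in \cite{sanghavi,kaswan}, headers are not charged. The selected bits need not form a piece of a fixed partition, and calls need not be synchronized. In the lower bound, all decisions may be taken by a controller that sees the entire history of the network.

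Let $N^i_t$ be the newest version held by node $i$ at time $t$, and let $X^i_t=\lfloor t\rfloor-N^i_t$ be its version age. The average age is
\begin{align}
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\frac1n\sum_{i=1}^n\E[X^i_t]\,dt,
\end{align}
and $\Delta_j(n)$ is its infimum over protocols with $j$ sizes. Throughout, $\Lambda=\ln^{(2j)}n$, all implied constants are absolute, and $\Lambda_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:lower}
For all $n\geq2$ and $j\geq1$, every uncoded push protocol with $j$ slice sizes in the above model has average age at least $\frac32\Lambda-O(\ln\Lambda)$.
\end{theorem}

The proof rests on the fact that $j$ sizes must leave a wide gap between long calls and short calls. Long calls let a node pool the bits of only a small set of nodes. Short calls face a coupon collector problem, even when they only have to reach some member of that set.

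We first treat short calls. The next lemma is an adaptive form of the inequalities of Finner \cite{finner} and of Gavinsky et al.\ \cite{readk}. It shows that overlapping, adaptively chosen slices obey the same kind of tail bound as $\ell$ independent pieces. Calls are always ordered by their starting times, with ties broken in the order in which the targets are drawn.

\begin{lemma}\label{lem:short}
Fix a version, $\ell\geq1$, $\epsilon\in(0,1]$, an integer $M\geq1$, and $h$ disjoint sets of at most $k$ nodes each, where $1\leq k<n-1$. Say that a call is short if its size is at most $1/\ell$. Say that a bit of the version is cheap if each of the $h$ sets contains the target of one of the first $M$ short calls that carry this bit. Then, with $q=(1-\frac{k}{n-1})^M$,
\begin{align}
\mathbb{P}(\text{at least $\epsilon B$ bits are cheap})\leq\big(2e^{-\epsilon qh}\big)^{\ell}.
\end{align}
\end{lemma}

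\begin{Proof}
Reveal the short calls one by one. For a bit $b$, let $m_b$ count those that have carried $b$, and let $U_b$ count the sets that none of them has hit. Freeze both counts when $m_b=M$. Put $\kappa=\frac{k}{n-1}$ and $\beta_m=1-(1-\kappa)^{M-m}$, so that $\beta_m=\beta_{m+1}+\kappa(1-\beta_{m+1})$. We use the convention $0^0=1$.

When $m_b=m<M$ and $U_b=U\geq1$, a call that carries $b$ lowers $U_b$ by one with probability at most $\kappa U$. By the binomial theorem,
\begin{align}
\beta_{m+1}^U+\kappa U\beta_{m+1}^{U-1}(1-\beta_{m+1})\leq\beta_m^U.
\end{align}
Thus, $\beta_{m_b}^{U_b}$ is a supermartingale with initial value $p=(1-q)^h$. Define
\begin{align}
G_b=\frac{p+\beta_{m_b}^{U_b}}{2p},\qquad \Phi=\prod_bG_b^{\ell/B}.
\end{align}
Suppose that the next short call carries the set $A$ of bits of the version. It multiplies $G_b$, for $b\in A$, by a factor $R_b$ with conditional mean at most $1$. Since $|A|\ell/B\leq1$, the weighted AM--GM inequality gives
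\begin{align}
\prod_{b\in A}R_b^{\ell/B}\leq1+\frac{\ell}{B}\sum_{b\in A}(R_b-1).
\end{align}
Hence, $\Phi$ is a positive supermartingale that starts at $1$.

We always have $G_b\geq\frac12$, and $G_b\geq\frac1{2p}$ once $U_b=0$. If at least $\epsilon B$ bits are cheap, then $\Phi$ reaches $2^{-\ell}p^{-\epsilon\ell}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $(2p^\epsilon)^\ell$. Finally, $p\leq e^{-qh}$.
\end{Proof}

Theorem~\ref{thm:lower} is trivial for $\Lambda<\Lambda_0$, so let $\Lambda\geq\Lambda_0$ and set
\begin{align}
T=\Lambda^2,\qquad\delta=\Lambda^{-4},\qquad x=\Lambda-9\ln\Lambda.
\end{align}
Count, with multiplicity, the bits of version $v$ carried by all calls started up to time $t$, and let $W_v(t)$ be this count divided by $nB$. It is the work spent on version $v$, measured in slots of the entire network.

\begin{lemma}\label{lem:work}
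Fix a protocol with $j$ sizes and a version $v\geq1$. With probability at least $1-e^{-n}$, at every time $t\leq v+T$ with $W_v(t)\leq x$, at most $\delta n$ nodes hold version $v$.
\end{lemma}

\begin{Proof}
\emph{Step 1: A gap suffices.} For some $\ell\geq1$, regard calls of size at most $1/\ell$ as short and all others as long. Suppose that at most $D$ long calls fit one after another in $[v,v+T]$. Put $K=(D+1)^D$. Let $k=1$ if $D=0$, and $k=4K/\delta$ otherwise. We show that the lemma holds if
\begin{align}
\min\{\ell,n\}\geq8kK\Lambda^5e^{k(x+2)}.\label{eq:gap}
\end{align}

For each node, draw in advance the targets of the first $D$ long calls that it starts at or after time $v$. They define a directed graph $\Gamma$ with out-degrees at most $D$. We condition on $\Gamma$, which leaves the target of each short call uniform given the past.

Let $S_i$ be the set of nodes with a path of length at most $D$ to $i$ in $\Gamma$, including $i$. Each node lies in at most $1+D+\cdots+D^D\leq K$ of these sets (in one if $D=0$). Call $i$ \emph{regular} if $|S_i|\leq k$ and $S_i$ does not contain the source. Since $\sum_i|S_i|\leq nK$, at most $\delta n/4$ nodes violate the first condition, and none do if $D=0$. At most $K\leq\delta n/4$ nodes violate the second, by \eqref{eq:gap}.

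Suppose that more than $\delta n$ nodes hold $v$ at a time $t\leq v+T$ with $W_v(t)\leq x$. More than $\delta n/2$ of them are regular. The set $S_i$ of a regular node meets at most $kK$ of the sets, counting itself. We can therefore greedily choose $h=\lceil\delta n/(2kK)\rceil$ regular holders with pairwise disjoint sets.

Take a chosen node $i$ and a bit $b$ of version $v$. Consider the call by which $i$ first obtained $b$, then the call by which that caller first obtained $b$, and so on, for as long as these calls are long. They occur one after another in $[v,v+T]$, so there are at most $D$ of them, and each is an edge of $\Gamma$. The trace thus stays in $S_i$. Since the source is not in $S_i$, some short call carried $b$ into $S_i$ by time $t$.

Let $M=\lceil(x+1)n\rceil$. As $W_v(t)\leq x$, at most $\frac{x}{x+1}B$ bits of $v$ are carried by more than $M$ calls started by time $t$. All other bits, and so at least $B/\Lambda$ bits, are cheap for the $h$ chosen sets.

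We now apply Lemma~\ref{lem:short} with $\epsilon=1/\Lambda$. By \eqref{eq:gap}, we have $n\geq1+(x+2)(k+1)$, and therefore,
\begin{align}
q\geq\exp\Big(-\frac{kM}{n-1-k}\Big)\geq e^{-k(x+2)}.
\end{align}
Thus, $\epsilon qh\geq\gamma n$, where $\gamma=e^{-k(x+2)}/(2kK\Lambda^5)$. Condition \eqref{eq:gap} says that $\gamma n\geq4$ and $\gamma\ell\geq4$. A union bound over the at most $2^n$ choices of $h$ regular nodes with disjoint sets bounds the probability of failure by
\begin{align}
2^n\big(2e^{-\gamma n}\big)^\ell\leq2^ne^{-\gamma n\ell/2}\leq e^{-n}.
\end{align}

\emph{Step 2: A sequence of scales.} Let $a_1=8\Lambda^5e^{x+2}$, and
\begin{align}
g_r=3Ta_r\ln a_r,\qquad a_{r+1}=\exp(\exp(g_r)).
\end{align}
For $D=0$, the right side of \eqref{eq:gap} equals $a_1$. For $D=\lfloor Ta_r\rfloor$, we have $D+1\leq a_r^2$, and so $K\leq e^{2g_r/3}$. Since $8\Lambda^5\leq a_1\leq e^{g_r/3}$, the right side of \eqref{eq:gap} is then at most
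\begin{align}
2k^2\Lambda e^{k\Lambda}\leq e^{2k\Lambda}=\exp(8\Lambda^5K)\leq a_{r+1}.\label{eq:next}
\end{align}

Put $n_1=e^\Lambda$ and $n_{r+1}=\exp(\exp(n_r))$, so that $n_j=\ln n$. We claim that $g_r\leq n_r-1$. For $r=1$, this follows from $a_1=8e^{\Lambda+2}/\Lambda^4$, which gives $g_1\leq24e^{\Lambda+2}/\Lambda$. If the claim holds for $r$, then
\begin{align}
g_{r+1}\leq a_{r+1}^2=\exp(2e^{g_r})\leq n_{r+1}^{2/e}\leq n_{r+1}-1.
\end{align}
In particular, $a_1<\cdots<a_j\leq e^{g_j}\leq n$.

\emph{Step 3: Finding the gap.} Consider the $j$ intervals $[1,a_1),[a_1,a_2),\ldots,[a_{j-1},a_j)$. If the first contains none of $\ell_1,\ldots,\ell_j$, apply Step~1 with $\ell=a_1$ and $D=0$. If $[a_r,a_{r+1})$ contains none of them, apply Step~1 with $\ell=a_{r+1}$ and $D=\lfloor Ta_r\rfloor$, using \eqref{eq:next}.

Otherwise, each interval contains exactly one of the $j$ numbers, so every call lasts more than $1/a_j$ slots. With $D=\lfloor Ta_j\rfloor$, bits of version $v$ then reach at most $(D+1)^D\leq e^{2g_j/3}\leq n^{2/3}\leq\delta n$ nodes by time $v+T$.
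\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:lower}]
Call a version $v\geq1$ \emph{heavy} at time $t$ if $W_v(t)>x$, and regard version $0$ as always heavy. Let $H_t$ be the newest heavy version at time $t$.

A node that holds no non-heavy version in $(t-T,t]$ has $t-N^i_t\geq\min\{t-H_t,T\}$. By Lemma~\ref{lem:work}, the expected fraction of the remaining nodes is at most $(T+1)(\delta+e^{-n})\leq2/T$. Hence,
\begin{align}
\frac1n\sum_i\E[X^i_t]\geq\E\big[\min\{t-H_t,T\}\big]-3.\label{eq:ageH}
\end{align}

Put $y=x-1$. The calls that one node starts in $[v,t]$ have total size at most $t-v+1$. Thus, a version $v\geq1$ can be heavy only when $t\geq v+y$. For the same reason, the number $Y$ of versions $v\geq1$ that are heavy at time $\tau$ satisfies $Y\leq(\tau+1)/y$. For $y\leq\theta\leq T$, we have $\min\{t-H_t,T\}\geq\theta-(\theta-t+H_t)^+$. Integrating the last term separately for each value of $H_t$ gives
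\begin{align}
\int_0^\tau\min\{t-H_t,T\}\,dt\geq\theta\tau-\frac{\theta^2}{2}-Y\frac{(\theta-y)^2}{2}.\label{eq:saw}
\end{align}
With $\theta=2y$, \eqref{eq:ageH} and \eqref{eq:saw} show that the average age is at least $\frac32y-3=\frac32\Lambda-O(\ln\Lambda)$.
\end{Proof}

\subsection{An Achievable Gossiping Protocol: MERGE}

Small pieces spread quickly, but there are many of them to collect. The MERGE protocol first spreads small pieces, and then assembles them into far fewer large pieces while they travel through the network. Only the largest pieces go through a coupon collector phase.

\begin{theorem}\label{thm:upper}
For all $n\geq2$ and $j\geq1$, there is an uncoded push protocol with $j$ slice sizes under which every node has time-averaged expected age at most $\frac32\Lambda+O(\ln\Lambda)$. Each node needs to know only $n$, $j$, the time, and what it has received.
\end{theorem}

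We describe the protocol for $\Lambda\geq\Lambda_0$. For $1\leq r\leq j$, let $\lambda_r=\ln^{(2r)}n$, and let $\ell_r$ be the least power of two with $\ell_r\geq\lambda_r^2e^{\lambda_r}$. Then $\lambda_j=\Lambda$, $\lambda_r\geq2\lambda_{r+1}$, and
\begin{align}
\ell_1\geq\lambda_1^2\ln n,\quad\ell_{r+1}\geq\lambda_{r+1}^2\ln\lambda_r,\quad\ln\ell_r\leq2\lambda_r.\label{eq:sizes}
\end{align}
The \emph{level-$r$ pieces} are the $\ell_r$ equal consecutive parts of the file. These partitions are nested.

As in \cite{kaswan}, time is divided into cycles, and each cycle carries the version that is current at its start. Within a cycle, each node keeps at most one \emph{token}, which consists of the label of a piece and a possibly empty subset of that piece.

In a \emph{level-$r$ round with fan-out $d$}, each node that has a token sends it in $d$ calls of size $1/\ell_r$. This takes $d/\ell_r$ slots. Before each call, with probability $1/n$, the node instead idles and counts the token as received by itself. Targets are thus uniform over all $n$ nodes. At the end of the round, every node drops its old token and forms a new one from those just received. In a \emph{copy round}, it keeps one of them, if any, chosen uniformly at random. A cycle has three phases.

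\emph{1) Seeding.} The source sends each level-$1$ piece once, as a token, and each receiver keeps one token. Then follow $\lceil5\ln n\rceil$ level-$1$ copy rounds with fan-out $2$.

\emph{2) Promotion.} The following is done for $r=1,\ldots,j-1$. First comes a level-$r$ \emph{scatter round} with fan-out $\lceil4\ell_r/\lambda_r\rceil$. At its end, every node picks a uniformly random level-$(r+1)$ piece as its label, and puts in its token the received bits that lie in this piece. Next come $\lceil\log_2(3\lambda_r^2)\rceil$ stages at level $r+1$. Each stage consists of
\begin{itemize}
\item a \emph{merge round} with fan-out $1$, in which a node that receives exactly two tokens, both with the same label, keeps their union, and all other nodes keep no token;
\item $\lceil5\ln(14\ell_{r+1})\rceil$ copy rounds with fan-out $2$.
\end{itemize}

\emph{3) Delivery.} A level-$j$ copy round with fan-out $\lceil2\ln\Lambda\rceil$ is followed by a final level-$j$ round with fan-out
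\begin{align}
\big\lceil\ell_j\ln(\Lambda\ell_j)/(1-1/\Lambda)^2\big\rceil,\label{eq:final}
\end{align}
in which nodes keep everything that they receive.

The \emph{state} of a node is its token, or the fact that it has none. A distribution on states is \emph{$r$-ready} if a token is present with probability at least $\frac12$ and, given that one is present, it equals each complete level-$r$ piece with probability at least $(1-1/\lambda_r)/\ell_r$. We will use the following consequence of concavity:
\begin{align}
1-e^{-2z}\geq\min\{1.26z,\,0.63\},\qquad0\leq z\leq1.\label{eq:grow}
\end{align}

\begin{lemma}\label{lem:seed}
With probability $1-O(n^{-1/2})$, the empirical distribution of the states after seeding is $1$-ready.
\end{lemma}

\begin{Proof}
As long as all targets are distinct, the number of tokens doubles in each copy round, and all pieces have equally many tokens. Reaching $n^{1/4}$ tokens in this way takes at most $4n^{1/4}$ calls, whose targets are distinct with probability $1-O(n^{-1/2})$.

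Consider a later round that starts with $N\geq n^{1/4}$ tokens, where each piece $P$ has $N_P\geq N/(2\ell_1)$ of them. Give the $2N$ copies independent uniform priorities, and let each node keep the received copy with the highest priority. Every copy survives with the same probability $\sigma$, and by \eqref{eq:grow},
\begin{align}
2N\sigma=n\Big(1-\big(1-\tfrac1n\big)^{2N}\Big)\geq\min\{1.26N,\,0.63n\}.
\end{align}
The new count of $P$ thus has mean $2\sigma N_P\geq N/(4\ell_1)$.

Changing the target and priority of one copy changes this count by at most $2$. By the bounded differences inequality \cite{mcdiarmid}, it deviates from its mean by $w$ or more with probability at most $2e^{-w^2/(4N)}$. Hence, its relative deviation exceeds $\eta=n^{-1/10}$ with probability at most $2\exp(-n^{1/20}/(64\ell_1^2))$. Since $\ell_1\leq(\ln n)^2$, the sum of these probabilities over all pieces and rounds is $O(n^{-1/2})$.

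If no such deviation occurs, the round ends with at least $\min\{1.25N,n/2\}$ tokens, and the share of each piece is multiplied by at least $1-2\eta$. As $2\eta\lceil5\ln n\rceil\leq1/\lambda_1$, all shares stay at or above $(1-1/\lambda_1)/\ell_1$, so the assumptions on $N$ and $N_P$ persist. Since $1.25^5>e$, there are at least $n/2$ tokens at the end.
\end{Proof}

After seeding, we compare the network with an idealized recursion, in the spirit of propagation of chaos \cite{sznitman}. Fix the states after seeding, and let $\pi_0$ be their empirical distribution. Let $d_s$ be the fan-out of the $s$th subsequent round. Define $\pi_s$ as the law of the state that the rule of this round produces from a Poisson$(d_s)$ number of independent samples of $\pi_{s-1}$. Samples without a token are ignored.

\begin{lemma}\label{lem:poisson}
For $s\geq1$, the law of the state of any given node after round $s$ is within total variation distance $A_s/n$ of $\pi_s$, where $A_s=\prod_{u=1}^s(4d_u^2)$.
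\end{lemma}

\begin{Proof}
Let nodes without a token make fictitious calls. Sample $k$ nodes uniformly with replacement, independently of the process. Let $e_s(k)$ be the total variation distance between the joint law of their states after round $s$ and $\pi_s^{\otimes k}$. We show by induction that $e_s(k)\leq A_sk^2/n$ for all $k$, starting from $e_0(k)=0$ and $A_0=1$. We may assume $k\leq n$. Write $d=d_s$.

The sampled nodes are distinct except with probability at most $k^2/n$. If they are distinct, each of the $nd$ calls of round $s$ produces a Bernoulli$(k/n)$ number of arrivals among them. Replace this by a Poisson$(k/n)$ number of arrivals, placed independently and uniformly on the $k$ nodes. The cost in total variation is at most $(k/n)^2$ per call, and $dk^2/n$ in all.

The $k$ nodes now receive independent Poisson$(d)$ numbers of calls, from callers that are uniform, independent of each other, and independent of the past. The total number $J$ of these calls is Poisson$(dk)$, so $\E[J^2]\leq2d^2k^2$. Therefore,
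\begin{align}
e_s(k)\leq\frac{(1+d)k^2}{n}+\E[e_{s-1}(J)]\leq\frac{4d^2A_{s-1}k^2}{n}.
\end{align}
Since targets are uniform, the states of all nodes have the same law after each round. The case $k=1$ thus proves the lemma.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda\geq\Lambda_0$. We first show that, in the idealized recursion, the $r$th promotion turns an $r$-ready law into an $(r+1)$-ready law. Let $z$ be the probability that a token is present. For a level-$r$ piece $P$ inside a level-$(r+1)$ piece $Q$, let $\mu_P$ be the probability that a token does not contain all of $P$, given that its label is $Q$.

In the scatter round, the number of complete copies of $P$ that a node receives is Poisson, with mean at least $\frac{4\ell_r}{\lambda_r}\cdot\frac12\cdot\frac{1}{2\ell_r}=\frac1{\lambda_r}$. After this round, $z=1$, labels are uniform, and $\mu_P\leq e^{-1/\lambda_r}$.

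Suppose that a stage starts with $z\geq\frac12$ and uniform labels. After its merge round, labels are still uniform, and a token is present with probability
\begin{align}
\frac{z^2e^{-z}}{2\ell_{r+1}}\geq\frac{1}{14\ell_{r+1}}.
\end{align}
Given its label, the new token is the union of two independent old tokens with that label. Thus, $\mu_P$ is replaced by at most $\mu_P^2$. Each copy round preserves the law of a token given its presence, and maps $z$ to $1-e^{-2z}$. By \eqref{eq:grow}, the stage ends with $z\geq\frac12$ again.

After all stages, $\mu_P\leq e^{-3\lambda_r}$. By a union bound over $P$ and \eqref{eq:sizes}, a token with a given label is incomplete with probability at most $\ell_re^{-3\lambda_r}\leq e^{-\lambda_r}\leq1/\lambda_{r+1}$. The law is therefore $(r+1)$-ready.

Hence, if $\pi_0$ is $1$-ready, delivery starts from a $j$-ready law. Its copy round raises $z$ to at least $1-1/\Lambda$. By \eqref{eq:final}, the number of complete copies of each level-$j$ piece received in the final round is Poisson with mean at least $\ln(\Lambda\ell_j)$. Some piece is missed with probability at most $1/\Lambda$.

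We now return to the actual network. The $r$th promotion has $O(\lambda_{r+1}\ln\lambda_r)=O(\lambda_r)$ rounds. There are thus $O(\lambda_1)$ rounds after seeding, each with fan-out at most $\ell_1^2$. In Lemma~\ref{lem:poisson}, this gives $\ln A_s=O(\lambda_1^2)=O((\ln\ln n)^2)$, so that $A_s\leq\sqrt n$. Together with Lemma~\ref{lem:seed}, a given node fails to obtain the version of a cycle with probability
\begin{align}
p\leq1/\Lambda+O(n^{-1/2})\leq2/\Lambda.
\end{align}

Next, we bound the length of a cycle. By \eqref{eq:sizes}, seeding takes $1+O(\ln n/\ell_1)=O(1)$ slots, and the $r$th promotion takes at most
\begin{align}
\frac5{\lambda_r}+O\Big(\frac{\lambda_{r+1}\ln\lambda_r}{\ell_{r+1}}\Big)=O\Big(\frac1{\lambda_{r+1}}\Big)
\end{align}
slots. Since $\lambda_r\geq2\lambda_{r+1}$, all promotions together take $O(1)$ slots, regardless of $j$. Delivery takes $\Lambda+3\ln\Lambda+O(1)$ slots. A cycle therefore fits in an integer number $c=\Lambda+3\ln\Lambda+O(1)$ of slots.

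The age now follows from the cycle argument of \cite[Thm.~1]{kaswan}, with the position within the cycle taken into account. Suppose that $u<c$ slots of the current cycle have passed at time $t$. Let $G$ be the number of consecutive cycles just before the current one in which node $i$ failed. Then $X^i_t\leq u+(1+G)c$. Cycles are independent, so $\E[G]\leq p/(1-p)$. The time-averaged expected age is at most
\begin{align}
\frac{3c}{2}+\frac{cp}{1-p}=\frac32\Lambda+O(\ln\Lambda).
\end{align}

Finally, let $\Lambda<\Lambda_0$. We run MERGE with $j'$ sizes, where $j'<j$ is the largest positive integer with $\ln^{(2j')}n\geq\Lambda_0$. Then $\ln^{(2j')}n<\exp(\exp(\Lambda_0))$, so the age is $O(1)$. If there is no such $j'$, then $n$ is bounded by an absolute constant, and it suffices for the source to push the whole file in every slot.
\end{Proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. The threshold for bounded age follows, since $\ln^{(2j)}n$ is bounded exactly when $\log^*n-2j$ is bounded above. We close this section with three remarks.

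First, the proofs also determine the time that uncoded pushes need to bring a static file to most nodes. For $\Lambda\geq\Lambda_0$, one cycle of MERGE reaches an expected fraction $1-O(1/\Lambda)$ of the nodes in $\Lambda+O(\ln\Lambda)$ slots. By Lemma~\ref{lem:work}, after $\Lambda-9\ln\Lambda-1$ slots, any protocol with $j$ sizes has reached at most a fraction $\Lambda^{-4}$ with probability at least $1-e^{-n}$.

Second, Theorem~\ref{thm:upper} holds for every source with at most one update per slot, since the schedule of MERGE does not depend on the updates. Its headers are short: a token is a union of level-$1$ pieces, and is described by $O(\ell_1)=O(\ln n\,(\ln\ln n)^2)$ bits.

Third, pulls alone have no such hierarchy, by a variant of the counting argument in \cite[Thm.~1]{sanghavi}. Suppose that a call of size $1/\ell$ names at most $B/\ell$ bit positions before its target is drawn, and returns the newest bits that the target then has in those positions. Let $h_b$ count the nodes that have, or are fetching, position $b$ of a version at least $v$. A call that names $b$ raises $h_b$ by one with probability at most $h_b/(n-1)$, and so raises $\ln h_b$ by at most $1/(n-1)$ in expectation. At time $v+u$, the average of $\E[\ln h_b]$ over $b$ is therefore at most $2(u+1)$. If $u+1\leq\frac14\ln(n/2)$, Markov's inequality shows that, with probability at least $\frac12$, fewer than half of the nodes hold a version at least $v$. The age is thus $\Omega(\ln n)$ for any number of sizes.

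\section{Gossiping with Multiple Files}

We now consider $F$ files of $B$ bits each. Every file has a source among the $n$ nodes, and is updated in every slot. Calls are as in Section~\ref{sec:single}, and may carry bits of several files. The age is averaged over nodes and files.

\begin{theorem}\label{thm:multi}
For $1\leq F\leq\Lambda$, the optimal average age of uncoded push protocols with $j$ slice sizes is $(1+\frac F2)\Lambda+O(F\ln\Lambda)$.
\end{theorem}

\begin{Proof}
Let $\Lambda\geq\Lambda_0$. Lemmas~\ref{lem:short} and~\ref{lem:work} concern a single version, and allow calls to carry any other data. Hence, \eqref{eq:ageH} and \eqref{eq:saw} hold for each file. The files share the calls of the network, so the sum of their counts $Y$ is at most $(\tau+1)/y$. Take $\theta=(F+1)y$, which is at most $T$. Averaging over the files bounds the age from below by
\begin{align}
\theta-\frac{(\theta-y)^2}{2Fy}-3=\Big(1+\frac F2\Big)y-3.
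\end{align}

For the upper bound, assign the cycles of MERGE to the files in turn. Each file is sampled every $Fc$ slots, and the sample reaches a given node within $c$ slots, except with probability $p\leq2/\Lambda$. As in Theorem~\ref{thm:upper}, the age is at most
\begin{align}
c+\frac{Fc}{2}+\frac{Fcp}{1-p}=\Big(1+\frac F2\Big)\Lambda+O(F\ln\Lambda).
\end{align}
For $\Lambda<\Lambda_0$, the lower bound is trivial, and the same rotation applied to the protocols at the end of the proof of Theorem~\ref{thm:upper} gives age $O(F)$.
\end{Proof}

\section{Conclusion}

We determined the optimal version age of uncoded push gossip with $j$ slice sizes in the random phone call model, for a source updated in every slot. It equals $\frac32\Lambda+O(\ln\Lambda)$, where $\Lambda=\ln^{(2j)}n$. No fixed number of sizes matches the $O(1)$ age that pushes and pulls achieve together, whereas about $\frac12\log^*n$ sizes do. These are scaling results, and we have not optimized the constants in the error terms or evaluated MERGE at practical network sizes. The lower bound relies on a fresh random target for every call, and does not cover protocols that reuse addresses.

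\end{document}
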